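\documentclass[12pt,notitlepage]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newenvironment{axiom}[1]{\par\medskip\noindent\textbf{#1.}\ }{\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TW}{\mathit{TW}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{Fair Compensation and the Reward for Effort}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A firm assigns $n\geq 2$ workers to tasks so as to maximize output. It observes each worker's productivity at each task, and it must distribute all of its output as nonnegative compensation. The Egalitarian and Shapley Value rules guarantee a worker only $1/n$ of the output she adds by becoming more productive, and paying each worker her own product can punish her for improving. We show that the largest share any rule can guarantee is exactly $(n+1)/(2n)$. It is attained by a continuous and envy-free rule, the Twin rule, which asks what the firm would produce if one worker were replaced by a copy of another. No rule that depends only on the firm's coalitional game can guarantee more than $1/n$. With $m$ tasks and unrestricted synergies, the best guarantee falls to $(n+m-1)/(nm)$. We also characterize the Twin rule on a larger domain that includes gross substitutes. Among rules based on the outputs of teams of copies of the workers, it is the only efficient, symmetric, and continuous rule that guarantees the share $(n+1)/(2n)$ and pays in full for general skill.
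\end{abstract}

\clearpage

\section{Introduction}

When a worker becomes more productive, how much of the extra output can she be allowed to keep? If a firm pays out everything it produces and sees only its total output, then the answer is discouraging. The workers' marginal shares add up to one, so in a firm of $n$ workers someone keeps at most $1/n$ \citep{holmstrom}. One might expect the problem to disappear when each worker's output is observed, since she can then be paid her own product. But what she produces depends on the task she is given, and the task she is given depends on how productive she is.

For example, consider ten physicians who share a practice with nine day shifts and one night shift. Each earns one unit of revenue on a day shift and nothing at night. One of them could learn to earn a unit at night as well. Under equal division she would keep a tenth of that unit. Under the Shapley value she would also keep a tenth, and the same is true if each physician is paid her own expected revenue. Can a rule do much better, in this practice and in every other?

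We study this question in the framework of \citet{stovall}, where a compensation rule maps the matrix of productivities to a division of the maximal output. Stovall characterizes the Egalitarian, Shapley Value, and Individual Contribution rules, and shows that the last of these can lower a worker's pay when she improves. He treats productivities as given, and names costly effort and synergies as directions for further work. We say that a rule \emph{guarantees the share $\theta$} if a worker who becomes more productive always receives at least the fraction $\theta$ of the output she adds.

Our main result is that, for any $n\geq2$ workers and any $m\geq n$ tasks, the largest share that an efficient rule with nonnegative pay can guarantee is
\[
\theta_n=\frac{n+1}{2n}.
\]
Thus every worker can be promised more than half of what she adds, however large the firm. The rule that does this, which we call the Twin rule, compares each pair of workers by asking which of them the firm would rather have two of. It is continuous and envy-free (Theorem~\ref{thm:twin}). The matching upper bound holds for every efficient rule, whether or not it is symmetric, continuous, or fair in any sense (Theorem~\ref{thm:bound}). So these fairness properties cost nothing in terms of the guarantee.

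Two consequences follow. When workers choose costly effort on their assigned tasks, the Twin rule achieves at least the first-best surplus of a firm whose effort costs are $2n/(n+1)<2$ times as high, and no efficient rule achieves a smaller factor (Corollary~\ref{cor:effort}). When the model is read as one of rent division, an agent's gain from misreporting is at most $(n-1)/(2n)$ times the size of her lie. No efficient, budget-balanced mechanism with nonnegative utilities has a smaller constant (Corollary~\ref{cor:lie}).

The Twin rule keeps its guarantee on a larger class of technologies, which includes those in which workers are gross substitutes. On that class, and among rules based on the outputs of teams of copies of the workers, it is characterized by its guarantee together with efficiency, symmetry, continuity, and full payment for general skill (Theorem~\ref{thm:char}).

We also identify what brings back the problem of $1/n$. No efficient rule that depends only on the firm's coalitional game can guarantee more than $1/n$, and several of Stovall's axioms impose the same ceiling (Proposition~\ref{prop:ceiling}). This gives quantitative content to his point that the productivity matrix carries information that the game does not. Synergies are similarly damaging. If they are unrestricted, the best guarantee is $(n+m-1)/(nm)$, and arbitrarily small synergies between pairs of workers are enough to force this (Theorem~\ref{thm:synergy}). Table~\ref{table} collects these results.

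That exact incentives conflict with budget balance is classical \citep{greenlaffont,walker,holmstrom}. One response keeps the incentives exact and minimizes the imbalance \citep{guo,moulin09}. We keep the budget exact and maximize the incentives. Formally, Stovall's model is the problem of allocating indivisible objects with money, for which \citet{adg} study envy-free allocations and \citet{moulin92} studies the Shapley value. In that literature, \citet{aes} and \citet{fw} measure the largest gain from manipulating an envy-free rule. We measure the gain per unit of misreport, in the spirit of the marginal incentives that \citet{ek} consider for package auctions, and our bound is not confined to envy-free rules.

The Twin rule has several relatives. With two agents and one valuable object, it splits the difference as in \citet{cs}. \citet{hrs} average the envy-free allocations that are most favorable to each agent; with as many tasks as workers, the Twin rule averages the most and the least favorable ones. It balances the budget by charging each bonus to a worker who cannot influence it, as in \citet{agv}. More recently, \citet{comp} study payment rules that observe contributions but not costs, as ours do. Their principal has a fixed budget, and their criterion is the price of anarchy. To our knowledge, the optimal share has not been determined before.

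\section{Framework}

For vectors $x$ and $x'$, we write $x\geqq x'$ if the inequality holds in every coordinate.

\subsection{Definitions}

Let $I=\{1,\dots,n\}$ be a set of workers and $T$ a set of $m$ tasks, where $m\geq n\geq2$. Worker $i$ produces $p_i^t\in\R_+$ at task $t$. We call $p_i\in\R_+^T$ her \emph{profile}, and we identify a \emph{compensation problem} with the matrix $p\in\R_+^{I\times T}$. An \emph{assignment} is an injective function $a:I\to T$. Output is
\[
y(p)=\max_a\sum_{i\in I}p_i^{a(i)},
\]
and $A^*(p)$ is the set of assignments that attain the maximum. Note that $y$ is a symmetric function of $n$ profiles. We refer to any list of $n$ profiles as a \emph{team}.

A \emph{compensation rule} $R$ assigns to each $p$ a vector $R(p)\in\R_+^I$ whose sum is at most $y(p)$. Nonnegativity of pay is thus part of the definition. We use three axioms from \citet{stovall} throughout.

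\begin{axiom}{Efficiency}
For every $p$, we have $\sum_iR_i(p)=y(p)$.
\end{axiom}

\begin{axiom}{Symmetry}
If $p_i=p_j$, then $R_i(p)=R_j(p)$.
\end{axiom}

\begin{axiom}{Continuity}
The function $R$ is continuous.
\end{axiom}

\subsection{Compensation Problems and Effort}

The firm sees a worker's productivities, but not how much of them is due to effort or what that effort cost. So the only way to reward effort is to reward productivity. Fix $\theta\geq0$.

\begin{axiom}{$\theta$-Reward}
For every $p$, every $i\in I$, and every $\hat p_i\geqq p_i$, setting $\hat p=(\hat p_i,p_{-i})$, we have
\[
R_i(\hat p)-R_i(p)\geq\theta\,[\,y(\hat p)-y(p)\,].
\]
\end{axiom}

For $\theta=0$ this is Stovall's Individual Productivity Monotonicity. The Egalitarian rule $E_i(p)=y(p)/n$ satisfies it for $\theta=1/n$. The Individual Contribution rule, which pays $p_i^{a(i)}$ averaged over $a\in A^*(p)$, fails it for every $\theta$. In Stovall's example, $p_1=(4,1)$, and worker 2's pay falls from $4$ to $3$ when her profile rises from $(4,0)$ to $(5,3)$.

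\section{Main Results}

We first construct a rule that satisfies $\theta_n$-Reward, and then show that no efficient rule does better.

\subsection{The Twin Rule}

Let $y_{ij}(p)$ be the firm's output when worker $j$ is replaced by a twin of worker $i$, that is, when row $j$ of $p$ is replaced by $p_i$. Thus $y_{ii}=y$.

\begin{axiom}{Twin Rule}
For any $p$ and any $i\in I$,
\[
\TW_i(p)=\frac{y(p)}{n}+\frac1{2n}\sum_{j\in I}\big[\,y_{ij}(p)-y_{ji}(p)\,\big].
\]
\end{axiom}

Each worker starts from an equal share. She then receives a transfer from every colleague whom the firm would gain more by replacing with her twin than the other way around. Computing the rule takes $n(n-1)+1$ assignment problems. In the medical practice of the introduction, it lets the physician keep $55\%$ of the revenue she adds.

The rule satisfies two standard fairness conditions. Think of $R_k(p)-p_k^{a(k)}$ as the premium attached to worker $k$'s job. The first condition says that no one would rather do another job, keep what she produces there, and collect its premium. The second says that no one does worse than she would in a firm of workers like herself.

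\begin{axiom}{No-Envy}
For every $p$, $a\in A^*(p)$, and $i,k\in I$, we have $R_i(p)\geq p_i^{a(k)}+R_k(p)-p_k^{a(k)}$.
\end{axiom}

\begin{axiom}{Unanimity Bound}
For every $p$ and $i\in I$, we have $R_i(p)\geq y(p_i,\dots,p_i)/n$.
\end{axiom}

No-Envy implies that a worker who is weakly (strictly) more productive than another at every task is paid weakly (strictly) more.

The analysis rests on one inequality, which says that it is better to split up a pair of twins. Its proof is an alternating path argument in the style of \citet{shapley62}.

\begin{lemma}\label{lem:twin}
For any profiles $x,u,v$ and any list $r$ of $n-2$ profiles,
\begin{equation}\label{eq:twin}
y(x,x,r)+y(u,v,r)\leq y(x,u,r)+y(x,v,r).
\end{equation}
\end{lemma}
\begin{proof}
Form a bipartite multigraph with the tasks on one side. On the other side, put a vertex for each member of $r$, a single vertex for the two copies of $x$, and a single vertex for $u$ and $v$. Draw the edges of an optimal assignment for $(x,x,r)$ and of an optimal assignment for $(u,v,r)$, each weighted by its output. Every worker vertex has degree two, and every task has degree at most two. The components are therefore paths and even cycles, and we may color their edges alternately with two colors.

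Each color has exactly one edge at every worker vertex and at most one at every task. So the color of $u$'s edge is an assignment for $(x,u,r)$, and the other color is an assignment for $(x,v,r)$. Their total weight is the left side of \eqref{eq:twin}.
\end{proof}

Let $D_{ij}=y_{ij}-y$. The next lemma uses only \eqref{eq:twin} and the symmetry of $y$.

\begin{lemma}\label{lem:D}
For every $p$ and $i,j,k\in I$:
\begin{enumerate}
\item[(i)] $D_{ij}(p)+D_{jk}(p)\leq D_{ik}(p)$.
\item[(ii)] $y(p_i,\dots,p_i)\leq y(p)+\sum_{l\in I}D_{il}(p)$.
\item[(iii)] Suppose that replacing one member $p_i$ of any team by $\hat p_i$ changes its output by at least $c\in\R$. If $j\neq i$, then $D_{ij}(\hat p_i,p_{-i})\geq D_{ij}(p)+c$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) This is trivial if $j\in\{i,k\}$. Otherwise apply \eqref{eq:twin} with $x=p_j$, $u=p_i$, $v=p_k$, and $r$ the profiles of $I\setminus\{j,k\}$. It reads $y_{jk}+y_{ij}\leq y_{ik}+y$.

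(ii) For $S\subset I\setminus\{i\}$, let $g(S)$ be the output when every member of $S$ is replaced by a twin of $i$. For distinct $j,k\notin S\cup\{i\}$, \eqref{eq:twin} gives $g(S\cup\{j,k\})+g(S)\leq g(S\cup\{j\})+g(S\cup\{k\})$. So $g$ is submodular, and hence $g(I\setminus\{i\})-g(\emptyset)\leq\sum_{l\neq i}[g(\{l\})-g(\emptyset)]$.

(iii) Let $\hat p=(\hat p_i,p_{-i})$. Apply \eqref{eq:twin} with $x=p_i$, $u=\hat p_i$, $v=p_j$, and $r$ the profiles of $I\setminus\{i,j\}$. We get
\[
y_{ij}(p)+y(\hat p)\leq y(p_i,\hat p_i,r)+y(p)\leq y_{ij}(\hat p)-c+y(p).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:twin}
The Twin rule is a compensation rule satisfying Efficiency, Symmetry, Continuity, No-Envy, the Unanimity Bound, and $\theta_n$-Reward. Moreover, if $\hat p=(\hat p_i,p_{-i})$ and $d=\hat p_i-p_i$, then
\begin{equation}\label{eq:sandwich}
(1-\theta_n)\min_td^t\leq \TW_i(\hat p)-\TW_i(p)-\theta_n[\,y(\hat p)-y(p)\,]\leq(1-\theta_n)\max_td^t.
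\end{equation}
If $a\in A^*(p)$, then raising $p_i^{a(i)}$ by $e\geq0$ raises $\TW_i$ by exactly $\theta_ne$.
\end{theorem}
\begin{proof}
Efficiency, Symmetry, and Continuity are immediate from the definition. By Lemma~\ref{lem:D}(i),
\begin{equation}\label{eq:envy}
\TW_i-\TW_k=\frac1{2n}\sum_{j\in I}\big[(D_{ij}-D_{kj})+(D_{jk}-D_{ji})\big]\geq D_{ik}.
\end{equation}
A twin of $i$ could simply take over $k$'s task, so $D_{ik}\geq p_i^{a(k)}-p_k^{a(k)}$ for $a\in A^*(p)$. This gives No-Envy. Summing \eqref{eq:envy} over $k$ and using Lemma~\ref{lem:D}(ii) gives the Unanimity Bound. In particular, pay is nonnegative.

Next, write
\[
\TW_i=\theta_n\,y+\frac1{2n}\sum_{j\neq i}D_{ij}-\frac1{2n}\sum_{j\neq i}y_{ji}.
\]
The last sum does not depend on $p_i$. Lemma~\ref{lem:D}(iii) applies with $c=\min_td^t$, and $(n-1)/(2n)=1-\theta_n$. This gives the first inequality in \eqref{eq:sandwich}, and hence $\theta_n$-Reward. Exchanging $p$ and $\hat p$ gives the second.

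Finally, raising $p_i^{a(i)}$ by $e$ raises $y$ by $e$, and so raises $\TW_i$ by at least $\theta_ne$. It raises each $y_{ij}$ by at most $e$, since only one twin can perform the task. So it raises $\TW_i$ by at most $e/n+(n-1)e/(2n)=\theta_ne$.
\end{proof}

The rule has a second description, which we prove in the appendix.

\begin{proposition}\label{prop:mid}
If $m=n$, then $\TW_i(p)$ is the midpoint of the lowest and highest pay that $i$ receives in any efficient and envy-free division of $y(p)$.
\end{proposition}

\subsection{The Upper Bound}

\begin{theorem}\label{thm:bound}
Let $R$ satisfy Efficiency, and let $\theta>\theta_n$. Then there exist $p$, $a\in A^*(p)$, $i\in I$, and $\epsilon>0$ such that raising $p_i^{a(i)}$ by $\epsilon$ raises $R_i$ by less than $\theta\epsilon$. Hence a rule satisfying Efficiency and $\theta$-Reward exists if and only if $\theta\leq\theta_n$.
\end{theorem}

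The idea is to study problems in which the firm is indifferent between two assignments that differ for every worker. A small improvement by any one worker breaks the tie. The set of problems that can be reached in this way is the same whichever worker improves. So after averaging over many ties, all $n$ workers have a claim on the same gain in output.

We prove the bound for $k$ tied assignments, since we will need this for synergies. Let $k\geq2$, $K=\{0,\dots,k-1\}$, $B\geq0$, and $0<\eta\leq1$. For $x\in\R^{I\times K}$, set $Y(x)=B+\max_{c\in K}\sum_ix_i^c$. Define
\begin{align*}
U&=\{x: x_i^0>1\text{ and }|x_i^c-x_i^0|<\eta\text{ for all }i,c\},\\
H&=\{x:\textstyle\sum_ix_i^c\text{ is the same for all }c\}.
\end{align*}
Let $\chi_i^c$ denote the unit vector in coordinate $(i,c)$.

\begin{lemma}\label{lem:ties}
Suppose the functions $f_1,\dots,f_n:U\to\R_+$ sum to $Y$. Suppose also that
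\begin{equation}\label{eq:hyp}
f_i(x+\epsilon\chi_i^c)\geq f_i(x)+\theta\epsilon
\end{equation}
for all $i$, $c$, $\epsilon>0$, and $x\in H\cap U$ with $x+\epsilon\chi_i^c\in U$. Then $\theta\leq(n+k-1)/(nk)$.
\end{lemma}
\begin{proof}
We first choose weights. Use the coordinates $\ell_i=x_i^0$ and $z_i^c=x_i^c-x_i^0$ for $c\geq1$. The subspace $H$ restricts only $z$, and on $H$ we have $Y=B+\sum_i\ell_i$. Let $\beta:\R\to[0,1]$ be smooth and nondecreasing, equal to $0$ on $(-\infty,2]$ and to $1$ on $[3,\infty)$. Let $\psi(z)\geq0$ be smooth, with $\psi(0)>0$, and with $\psi(z)=0$ unless every $|z_i^c|\leq\eta/2$. Fix $L>0$, and set
\[
\omega(s)=\beta(s)\exp(-s/L),\qquad\phi(x)=\psi(z)\prod_{i\in I}\omega(\ell_i).
\]
Let $\phi_i=\sum_c\partial\phi/\partial x_i^c$. This is the derivative of $\phi$ in $\ell_i$ with $z$ held fixed. Since $\beta$ is nondecreasing,
\begin{equation}\label{eq:phi}
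\phi_i\geq-\phi/L.
\end{equation}

Now let $0<\epsilon<\eta/2$ and $Z=H\cap\epsilon\Z^{I\times K}$. If $\phi(x+\epsilon\chi_i^c)>0$, then both $x$ and $x+\epsilon\chi_i^c$ belong to $U$. We multiply \eqref{eq:hyp} by $\phi(x+\epsilon\chi_i^c)$ and sum over $x\in Z\cap U$ and $i\in I$, omitting terms of weight zero. All sums converge, because $0\leq f_i\leq Y$ and the weights decay exponentially.

The set $Z+\epsilon\chi_i^c$ does not depend on $i$, since $\epsilon(\chi_i^c-\chi_j^c)\in Z$. So the left side sums to
\[
\sum_{x'\in Z+\epsilon\chi_1^c}\phi(x')Y(x')=\sum_{x\in Z\cap U}\phi(x+\epsilon\chi_1^c)\,[\,Y(x)+\epsilon\,].
\]
Summing also over $c$, and writing $w_i(x)=\sum_c\phi(x+\epsilon\chi_i^c)$, we obtain
\begin{equation}\label{eq:sum}
\sum_{Z\cap U}w_1\,(Y+\epsilon)\geq\sum_{Z\cap U}\sum_{i\in I}w_i\,(f_i+\theta\epsilon).
\end{equation}

Let $\rho=\exp(-\sum_i\ell_i/L)$. The function $\phi$ and its first two derivatives are bounded by a constant times $\rho$. So Taylor's theorem gives $w_i=k\phi+\epsilon\phi_i+O(\epsilon^2\rho)$, uniformly in $x$. Using \eqref{eq:phi}, $f_i\geq0$, and $\sum_if_i=Y$, we have on $U$, up to errors of order $\epsilon^2\rho\,(1+Y)$,
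\begin{align*}
w_1\,(Y+\epsilon)&=k\phi Y+\epsilon\,[\,\phi_1Y+k\phi\,],\\
\sum_iw_i\,(f_i+\theta\epsilon)&\geq k\phi Y+\epsilon\,[\,nk\theta\phi-\phi Y/L\,].
\end{align*}
Substitute these into \eqref{eq:sum}, cancel $k\phi Y$, multiply by $\epsilon^{\dim H-1}$, and let $\epsilon\to0$. The errors vanish, because $\epsilon^{\dim H}\sum_{Z\cap U}\rho\,(1+Y)$ stays bounded. The remaining terms no longer involve the $f_i$. They are Riemann sums of smooth and exponentially decaying functions over a lattice of full rank in $H$. Hence
\[
nk\theta\int_H\phi\leq k\int_H\phi+\int_H\phi_1Y+\frac1L\int_H\phi Y.
\]
Integration by parts in $\ell_1$ gives $\int_H\phi_1Y=-\int_H\phi$. Dividing by $\int_H\phi>0$ yields
\[
nk\theta\leq k-1+\frac1L\left[B+n\,\frac{\int s\,\omega(s)\,ds}{\int\omega(s)\,ds}\right].
\]
As $L\to\infty$, the last term tends to $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
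Take $k=2$, $B=0$, and $\eta=1/n$. Label $n$ of the tasks $1,\dots,n$, with indices taken modulo $n$. For $x\in U$, define the problem $p(x)$ by $p_i^i=x_i^0$ and $p_i^{i+1}=x_i^1$, with all other entries equal to zero.

If an assignment has $a(i)\in\{i,i+1\}$ for every $i$, then injectivity forces it to be $i\mapsto i$ or $i\mapsto i+1$. Under any other assignment some worker $j$ produces nothing, so output is at most $\sum_{i\neq j}(x_i^0+\eta)<\sum_ix_i^0$. Thus $y(p(x))=Y(x)$ on $U$, and both of the two assignments are optimal when $x\in H$.

If the first claim were false, then $f_i(x)=R_i(p(x))$ would satisfy the hypotheses of Lemma~\ref{lem:ties}, giving $\theta\leq(n+1)/(2n)$. This proves the first claim. The improvement in it raises output by exactly $\epsilon$, so $R$ violates $\theta$-Reward. Theorem~\ref{thm:twin} supplies the converse.
\end{proof}

\subsection{Effort and Misreporting}

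An \emph{effort game} consists of a problem $p$, an assignment $a\in A^*(p)$, and for each worker a finite set $F_i\subset\R_+$ of effort levels containing $0$ and a cost function $c_i:F_i\to\R_+$ with $c_i(0)=0$. Effort $e_i$ raises $p_i^{a(i)}$ by $e_i$. Each worker maximizes her pay less her cost. The assignment $a$ remains optimal whatever the efforts, so the surplus from effort is $\sum_i[e_i-c_i(e_i)]$. For $\kappa\geq1$, let
\[
S(\kappa)=\sum_{i\in I}\max_{e\in F_i}\,[\,e-\kappa c_i(e)\,].
\]
This is the first-best surplus when all costs are multiplied by $\kappa$.

\begin{corollary}\label{cor:effort}
Under the Twin rule, every worker has a dominant strategy in every effort game, and every equilibrium has surplus at least $S(1/\theta_n)$. For every efficient rule and every $\kappa\in[1,1/\theta_n)$, there is an effort game whose only equilibrium has surplus less than $S(\kappa)$.
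\end{corollary}
\begin{proof}
By Theorem~\ref{thm:twin}, worker $i$ maximizes $\theta_ne-c_i(e)$ whatever the others do. A maximizer $e_i$ satisfies $e_i-c_i(e_i)\geq e_i-c_i(e_i)/\theta_n=\max_e[e-c_i(e)/\theta_n]$.

For the second claim, choose $\theta\in(\theta_n,1/\kappa)$, and take $p$, $a$, $i$, and $\epsilon$ from Theorem~\ref{thm:bound}. Let $F_i=\{0,\epsilon\}$ and $c_i(\epsilon)=\theta\epsilon$, and let $F_j=\{0\}$ for $j\neq i$. Worker $i$ strictly prefers no effort, while $S(\kappa)=(1-\kappa\theta)\epsilon>0$.
\end{proof}

Now read $p_i^t$ as agent $i$'s privately known value for object $t$. An efficient rule $R$ defines a budget-balanced mechanism. At the reports $\hat p$, it selects some $a\in A^*(\hat p)$ and gives $i$ the object $a(i)$ and the transfer $R_i(\hat p)-\hat p_i^{a(i)}$. Every efficient, budget-balanced mechanism that gives truthful agents nonnegative utility has this form. If $i$ reports $\hat p_i=p_i+d$ and the other reports are $p_{-i}$, then her gain over telling the truth is
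\[
G=R_i(\hat p)-R_i(p)-d^{a(i)}.
\]
We say the mechanism is \emph{$\delta$-manipulable}, for $\delta\geq0$, if always $G\leq\delta\,(\max_td^t-\min_td^t)$.

\begin{corollary}\label{cor:lie}
The Twin rule is $\frac{n-1}{2n}$-manipulable, however ties are broken. No efficient rule is $\delta$-manipulable for any $\delta<\frac{n-1}{2n}$.
\end{corollary}
\begin{proof}
Since $a\in A^*(\hat p)$, we have $y(\hat p)-y(p)\leq d^{a(i)}$. So for the Twin rule, \eqref{eq:sandwich} gives $G\leq(1-\theta_n)(\max_td^t-d^{a(i)})$.

Conversely, let $R$ be efficient and $\delta$-manipulable. Fix $p$, $a\in A^*(p)$, and $i$. Let $p(s)$ be obtained by raising $p_i^{a(i)}$ by $s$. For $s>0$, every optimal assignment at $p(s)$ gives $a(i)$ to $i$. Let $0<s<\epsilon$. The misreport $p(s)$ at the true problem $p(\epsilon)$ shows that $R_i(p(\epsilon))-R_i(p(s))\geq(1-\delta)(\epsilon-s)$. The misreport $p$ at the true problem $p(s)$ shows that $R_i(p(s))-R_i(p)\geq-\delta s$. Adding these and letting $s\to0$ gives $R_i(p(\epsilon))-R_i(p)\geq(1-\delta)\epsilon$. By Theorem~\ref{thm:bound}, $1-\delta\leq\theta_n$.
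\end{proof}

\subsection{A Characterization}

The guarantee of the Twin rule needs nothing about tasks beyond Lemma~\ref{lem:twin}. Define a \emph{technology} to be a set $X$ of worker types, together with a symmetric function $y:X^n\to\R_+$ that satisfies \eqref{eq:twin}.

Besides the assignment of workers to tasks, this covers any firm that regards workers, including copies of the same type, as gross substitutes \citep{kc}. Indeed, a gross substitutes function $f$ satisfies
\[
f(Sbb')+f(Suv)\leq\max\{f(Sbu)+f(Sb'v),\,f(Sbv)+f(Sb'u)\}
\]
for distinct $b,b',u,v\notin S$, where juxtaposition denotes union \citep[see][]{murota}. When $b$ and $b'$ are twins, this is \eqref{eq:twin}.

Let $\cM=\{\mu\in\Z_+^I:\sum_i\mu_i=n\}$, and let $\iota=(1,\dots,1)$. Given a technology and types $p\in X^I$, the \emph{replica game} $\nu:\cM\to\R_+$ records the output $\nu(\mu)$ of the team that has $\mu_i$ copies of each $p_i$. Actual output is $\nu(\iota)$. Let $\cV$ be the set of all replica games. A \emph{general rule} is a function $R:\cV\to\R_+^I$. Thus a general rule may use the output of any team of copies of the current workers, and nothing else. The Twin rule is one example.

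Efficiency and Continuity carry over directly. Symmetry now requires $R_i(\nu)=R_j(\nu)$ whenever $i$ and $j$ are \emph{symmetric} in $\nu$, meaning that exchanging $\mu_i$ and $\mu_j$ never changes $\nu(\mu)$. We impose $\theta$-Reward in every technology, where $\hat p_i\geqq p_i$ now means that replacing a member of type $p_i$ by one of type $\hat p_i$ never lowers the output of a team.

The last axiom concerns an improvement that is worth the same amount in every team, such as adding a constant to a worker's profile. Let $N_i(\mu)=\mu_i$.

\begin{axiom}{General Skill}
For every $\nu\in\cV$, $i\in I$, and $\gamma>0$, we have $R_i(\nu+\gamma N_i)=R_i(\nu)+\gamma$.
\end{axiom}

\begin{theorem}\label{thm:char}
The Twin rule is the only general rule satisfying Efficiency, Symmetry, Continuity, General Skill, and $\theta_n$-Reward.
\end{theorem}

The proof is in the appendix. Its main step shows that a rule attaining the share $\theta_n$ has no slack. Among the teams that contain $i$, her pay can respond only to the actual team and to those in which her twin replaces one colleague.

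\section{Other Rules and Axioms}

Table~\ref{table} reports the best guarantee under various restrictions. Its first two rows are Theorems~\ref{thm:twin} and~\ref{thm:bound}. We now establish the others.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
Restriction on the rule & Largest share & Attained by\\ \hline\hline
None & $(n+1)/(2n)$ & $\TW$\\
Continuity and No-Envy & $(n+1)/(2n)$ & $\TW$\\ \hline
Coalitional & $1/n$ & $E$, $SV$\\
Boundedness & $1/n$ & $SV$\\
Group Productivity Monotonicity & $1/n$ & $E$\\
Continuity and Ind.\ Unassigned Tasks & $1/n$ & $E$\\ \hline
None, but worst-case synergies & $(n+m-1)/(nm)$ & Rotation rule\\ \hline
\end{tabular}
\caption{\label{table}\textbf{Summary of guarantees.} Each row gives the largest $\theta$ for which some efficient rule meeting the restriction satisfies $\theta$-Reward.}
\end{table}

\subsection{Axioms That Limit the Reward}

The coalitional game of a problem gives each $S\subset I$ the maximal output $v(S)$ of the workers in $S$ alone. A rule is \emph{coalitional} if it depends only on $v$. The Shapley Value rule $SV$, which pays each worker her marginal contribution averaged over all orders of arrival, is coalitional. So are the Egalitarian rule and Stovall's rules based on marginal contributions or on maximum productivity.

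We also recall three of his axioms. \emph{Boundedness} requires $\min_tp_i^t\leq R_i(p)\leq\max_tp_i^t$. \emph{Group Productivity Monotonicity} requires $R(\hat p)\geqq R(p)$ whenever $\hat p\geqq p$. \emph{Independence of Unassigned Tasks}, for a rule defined on all task sets, requires that deleting tasks used by no optimal assignment leave pay unchanged.

\begin{proposition}\label{prop:ceiling}
Let $R$ satisfy Efficiency and $\theta$-Reward. Then $\theta\leq1/n$ if $R$ is coalitional, or satisfies Boundedness, or satisfies Group Productivity Monotonicity, or satisfies Continuity and Independence of Unassigned Tasks.
\end{proposition}
\begin{proof}
Let $p$ have $n-1$ tasks at which everyone produces $1$, with all other entries zero. Let $b$ be one of the other tasks, and let $p(i)$ be obtained by raising $p_i^b$ to $1$. Then $y(p)=n-1$ and $y(p(i))=n$, so
\[
\sum_{i\in I}R_i(p(i))\geq n-1+n\theta.
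\]
It suffices to show that the left side is at most $n$.

Every $p(i)$ has the game $v(S)=|S|$, which settles the coalitional case. Boundedness gives $R_i(p(i))\leq1$. Group Productivity Monotonicity gives $R_i(p(i))\leq R_i(\bar p)$, where $\bar p$ has everyone produce $1$ at $b$, and $y(\bar p)=n$.

In the last case, add to $p(i)$ a new task $b'$ at which everyone produces $s<1$. It is unassigned, so pay is unchanged, and by Continuity this remains true at $s=1$. Keeping $s=1$, lower $p_i^b$ slightly. Now $b$ is unassigned and may be deleted, which leaves a problem that does not depend on $i$. By Continuity again, $R(p(i))$ does not depend on $i$, so the sum equals $n$.
\end{proof}

These bounds are attained. The Egalitarian rule meets every restriction in the proposition except Boundedness, which $SV$ satisfies \citep{stovall}. Also, $SV$ satisfies $1/n$-Reward, since an improvement lowers none of a worker's marginal contributions and she arrives last with probability $1/n$. Its weak incentives are not confined to knife-edge problems.

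\begin{example}
\textbf{$SV$ gives the $r$-th best worker the share $1/r$.} Let $p_i^t=\alpha_i\beta_t$, where $\alpha$ and $\beta$ are positive and strictly decreasing. Each coalition assigns its members in order to the best tasks. So a small increase in $p_r^r$ raises $v(S)$ if and only if $S\supset\{1,\dots,r\}$, and $SV$ divides the gain equally among these $r$ workers. The Twin rule gives worker $r$ more than half of it.
\end{example}

\subsection{Synergies}

Suppose that each assignment $a$ yields an additional output $\sigma(a)\geq0$, so that
\[
y^\sigma(p)=\max_a\Big[\sigma(a)+\sum_{i\in I}p_i^{a(i)}\Big].
\]
Rules may depend on $\sigma$, and the definitions are as before with $y^\sigma$ in place of $y$. Let $\bar p_i=\frac1m\sum_tp_i^t$. The \emph{Rotation rule} pays each worker what she would produce by rotating through all tasks, and divides the remainder equally:
\[
R_i(p)=\bar p_i+\frac1n\Big[y^\sigma(p)-\sum_{j\in I}\bar p_j\Big].
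\]

\begin{theorem}\label{thm:synergy}
For every $\sigma$, the Rotation rule satisfies Efficiency and $\theta$-Reward with $\theta=(n+m-1)/(nm)$. For every $b>0$, there is a $\sigma$, made up of bonuses of size $b$ for pairs of workers, for which no efficient rule guarantees a larger share.
\end{theorem}
\begin{proof}
A uniformly random assignment yields at least $\sum_j\bar p_j$ on average, so pay is nonnegative. Efficiency is clear. If an improvement by $i$ raises output by $\Delta$, then it raises $\bar p_i$ by at least $\Delta/m$. So it raises her pay by at least $\Delta/n+(n-1)\Delta/(nm)$.

For the second claim, identify $T$ with the integers modulo $m$. Let $\sigma(a)$ be $b$ times the number of $i<n$ with $a(i+1)=a(i)+1$. Take $k=m$, $B=(n-1)b$, and $\eta=\min\{1,b/n\}$. For $x\in U$, define $p(x)$ by $p_i^{i+c}=x_i^c$. The $m$ assignments $i\mapsto i+c$ earn the bonus $B$. Any other assignment yields less than $B-b+\sum_ix_i^0+n\eta\leq B+\sum_ix_i^0$. Hence $y^\sigma(p(x))=Y(x)$ on $U$, and Lemma~\ref{lem:ties} applies to $f_i(x)=R_i(p(x))$.
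\end{proof}

\section{Discussion}

The guarantee of the Twin rule has a price. By Proposition~\ref{prop:ceiling}, the rule must violate Boundedness. For instance, if $p_1=(1,0)$ and $p_2=(0,0)$, then it pays $(\frac34,\frac14)$. The second worker is paid for giving up her claim to the good task. The rule can also reward a worker for skill at a task she does not perform, by at most the amount in \eqref{eq:sandwich}. Corollary~\ref{cor:effort} concerns effort on the assigned task, so it does not account for wasteful training in other tasks. A model in which workers choose both would be a natural next step.

Our upper bounds are worst-case statements, and a firm that knows the distribution of productivities may do better on average. Also, the uniqueness in Theorem~\ref{thm:char} relies on the larger domain. We do not claim that the Twin rule is the only optimal rule on compensation problems alone.

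Finally, the best guarantee exceeds one half under gross substitutes, and it tends to zero in large firms under unrestricted synergies. It would be interesting to know which technologies in between still allow a share that does not vanish as the firm grows.

\appendix
\section*{Appendix}
\section{Proofs for Selected Results}

\subsection{Proof of Proposition~\ref{prop:mid}}

Let $x\in\R^I$ sum to $y(p)$. We claim that $x$ is envy-free if and only if $x_i-x_k\geq D_{ik}$ for all $i,k$. Sufficiency was shown in the proof of Theorem~\ref{thm:twin}. For necessity, fix $a\in A^*(p)$ and set $q^{a(k)}=p_k^{a(k)}-x_k$. Then $\sum_tq^t=0$, and No-Envy says that $p_j^t\leq x_j+q^t$ for all $j$ and $t$. Since $m=n$, every task is used by the team that defines $y_{ik}$. Summing over that team gives $y_{ik}\leq y+x_i-x_k$, which proves the claim.

Summing over $k$, every such $x$ satisfies
\[
\frac yn+\frac1n\sum_kD_{ik}\leq x_i\leq\frac yn-\frac1n\sum_kD_{ki}.
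\]
By Lemma~\ref{lem:D}(i), the vectors $(-D_{ik})_{k\in I}$ and $(D_{ki})_{k\in I}$ satisfy the inequalities in the claim. Adding a constant to each so that it sums to $y$, we attain the lower and the upper bound respectively. Both vectors are then nonnegative by Lemma~\ref{lem:D}(ii). The average of the two bounds is $\TW_i$.\qed

\subsection{Proof of Theorem~\ref{thm:char}}

Lemma~\ref{lem:D} holds in every technology. So the proof of Theorem~\ref{thm:twin} shows that the Twin rule is nonnegative and satisfies $\theta_n$-Reward. Adding $\gamma N_i$ raises $y$ by $\gamma$, raises $y_{ij}$ by $2\gamma$ for $j\neq i$, and leaves $y_{ji}$ unchanged. This gives General Skill. The other axioms are immediate.

Before proving uniqueness, we describe $\cV$. Let $\chi_i$ be the $i$th unit vector of $\Z^I$. Taking $X=I$ shows that $\cV$ is the convex cone of nonnegative $\nu$ satisfying
\begin{equation}\label{eq:cone}
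\nu(\lambda+2\chi_i)+\nu(\lambda+\chi_j+\chi_k)\leq\nu(\lambda+\chi_i+\chi_j)+\nu(\lambda+\chi_i+\chi_k)
\end{equation}
for all $\lambda\in\Z_+^I$ with sum $n-2$, and all $i,j,k$ with $i\notin\{j,k\}$. Let $\cV^\circ$ be the open convex set on which $\nu$ is positive and all of these inequalities are strict.

The game $\nu_0(\mu)=n^2+1-\sum_i\mu_i^2$ is at least $1$ everywhere, and it satisfies \eqref{eq:cone} with slack at least $2$. So for $s>0$, the set $\cV_s=\cV+s\nu_0$ lies in $\cV^\circ$. It follows that $\cV^\circ$ is dense in $\cV$. Also, every point of $\cV^\circ$ has a neighborhood contained in some $\cV_s$.

Let $\cM_i=\{\mu:\mu_i\geq1\}$. For $j\neq i$, let $\tau_{ij}=\iota+\chi_i-\chi_j$, and let $\cT_i=\{\tau_{ij}:j\neq i\}$. We write $1_S$ for the indicator of $S\subset\cM$, and $1_\mu$ for that of $\{\mu\}$. We will repeatedly use the following fact. If a function on an open convex set is locally constant in each of several directions, then it agrees at any two points whose difference is in their span.

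The next lemma is a version of the standard argument that a fixed sum cannot be divided impartially and symmetrically except in equal parts.

\begin{lemma}\label{lem:impartial}
Let $J\subset I$ be nonempty, and let $(f_j)_{j\in J}$ be functions on $\cV_s$ that sum to zero. Suppose that $f_j$ depends only on the coordinates outside $\cM_j$, and that $f_j(\nu)=f_k(\nu)$ whenever $j$ and $k$ are symmetric in $\nu$. Then every $f_j$ is zero.
\end{lemma}
\begin{proof}
Fix $\nu\in\cV$ and $j_0\in J$. For $S\subset J$, take the replica game obtained from $\nu$ by giving every worker in $J\setminus S$ the original type of $j_0$, and add $s\nu_0$. Call the result $\nu^S\in\cV_s$. We show that $f(\nu^S)=0$ by induction on $|S|$. For $j\in S$, the games $\nu^S$ and $\nu^{S\setminus\{j\}}$ agree outside $\cM_j$, so $f_j(\nu^S)=0$. The workers in $J\setminus S$ are symmetric in $\nu^S$, so their values are equal and sum to zero. Finally, $\nu^J=\nu+s\nu_0$.
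\end{proof}

Now let $R$ satisfy the axioms. An \emph{$i$-step} is a move in $\cM$ from $\mu$ to $\mu+\chi_i-\chi_j$, where $j\neq i$. Call $g:\cM\to\R$ \emph{$i$-increasing} if it vanishes outside $\cM_i$ and never decreases along an $i$-step. Such a function is nonnegative.

\medskip\noindent\textbf{Step 1.} \emph{If $g$ is $i$-increasing and $\nu,\nu+g\in\cV^\circ$, then $R_i(\nu+g)\geq R_i(\nu)+\theta_ng(\iota)$.}

First let $g=\epsilon1_S$, where $S\subset\cM_i$ is closed under $i$-steps and $2\epsilon$ is less than every slack of $\nu$ in \eqref{eq:cone}. We build a technology with types $I\cup\{i^*\}$. Given a team, let $\mu$ be its composition when $i^*$ is counted as $i$. Its output is $\nu(\mu)$, plus a bonus of $\epsilon$ if $\mu\in S$ and the team contains a member of type $i^*$.

We check \eqref{eq:twin}. It is an identity if $x\in\{u,v\}$. If neither $u$ nor $v$ is counted as the same worker as $x$, then the slack in \eqref{eq:cone} covers the bonuses. In the remaining case we may assume that $\{x,u\}=\{i,i^*\}$. Let $\gamma(w)=y(i^*,w,r)-y(i,w,r)$, which is $0$ or $\epsilon$.
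\begin{itemize}
\item If $x=i^*$, then \eqref{eq:twin} reads $\gamma(i^*)\leq\gamma(v)$. This holds since $\gamma(i^*)=0$.
\item If $x=i$, then \eqref{eq:twin} reads $\gamma(v)\leq\gamma(i)$. Suppose $\gamma(v)=\epsilon$. Then $r$ contains no $i^*$, and the composition of $(i,v,r)$ is in $S$. So the composition of $(i,i,r)$ is in $S$, and $\gamma(i)=\epsilon$.
\end{itemize}

In this technology, replacing $i$ by $i^*$ never lowers output. Changing worker $i$'s type to $i^*$ changes the replica game from $\nu$ to $\nu+\epsilon1_S$. So $\theta_n$-Reward gives the claim.

A general $g$ is a nonnegative combination of the indicators of its positive upper level sets, and these sets are closed under $i$-steps. Add $g/M$ to $\nu$ a total of $M$ times, one level set at a time. For large $M$, the path stays in a fixed compact subset of $\cV^\circ$ and each move is small enough for the case above. Adding the resulting inequalities proves the claim.

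\medskip\noindent\textbf{Step 2.} \emph{Let $h=R-\TW$. On $\cV^\circ$, the function $h_i$ does not depend on the coordinates in $\cM_i\setminus\cT_i$, and it is constant in the direction $1_{\cT_i}$.}

Throughout this step, $\nu\in\cV^\circ$ and $\epsilon>0$ is small, uniformly for $\nu$ in a neighborhood. Let $g_0=N_i+1_\iota$. This function rises by $2$ along $i$-steps into $\iota$, by $0$ along $i$-steps out of $\iota$, and by $1$ along all others. So it is $i$-increasing, and $g_0(\iota)=2$. By General Skill and Step 1,
\[
R_i(\nu+\epsilon1_\iota)=R_i(\nu+\epsilon g_0)-\epsilon\geq R_i(\nu)+(2\theta_n-1)\epsilon=R_i(\nu)+\epsilon/n.
\]
This holds for every $i$, so Efficiency forces equality. Hence $h_i$ does not depend on $\nu(\iota)$, and
\begin{equation}\label{eq:tight}
R_i(\nu+\epsilon g_0)=R_i(\nu)+2\theta_n\epsilon.
\end{equation}

Next let $\mu\in\cM_i\setminus\cT_i$ with $\mu\neq\iota$. No $i$-step out of $\iota$ involves $\mu$, so both of the functions $g_0\pm1_\mu$ are $i$-increasing. By \eqref{eq:tight} and Step 1,
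\[
R_i(\nu\pm\epsilon1_\mu)=R_i(\nu\pm\epsilon1_\mu+\epsilon g_0)-2\theta_n\epsilon\geq R_i(\nu).
\]
Since this holds for both signs and throughout a neighborhood, $R_i$ does not depend on $\nu(\mu)$. Neither does $\TW_i$. Finally, $h_i$ is constant in the direction $N_i$ by General Skill, and $N_i-2\cdot1_{\cT_i}$ is supported on $\cM_i\setminus\cT_i$.

\medskip\noindent\textbf{Step 3.} \emph{On $\cV^\circ$, the function $h_i$ does not depend on any coordinate in $\cM_i$.}

By Step 2, the coordinate $\tau_{ij}$ can affect only $h_i$ and $h_j$. By Efficiency, $\sum_lh_l=0$. Fix $i$, $s>0$, and $0<\epsilon<s/2$. Let $W$ be the set of games whose closed ball of radius $\epsilon$ in the maximum norm lies in $\cV^\circ$. This set is open and convex, and it contains $\cV_s$. For $j\neq i$ and $\nu\in W$, define
\[
\delta_j(\nu)=h_i(\nu+\epsilon1_{\tau_{ij}})-h_i(\nu)=h_j(\nu)-h_j(\nu+\epsilon1_{\tau_{ij}}).
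\]
We verify the hypotheses of Lemma~\ref{lem:impartial} for $J=I\setminus\{i\}$.

First, the second expression is unaffected by the coordinates $\tau_{ik}$ with $k\neq j$. Raising the coordinates in $\cT_i$ one at a time therefore gives
\[
\sum_{j\neq i}\delta_j(\nu)=h_i(\nu+\epsilon1_{\cT_i})-h_i(\nu)=0.
\]

Second, $\delta_j$ does not depend on any coordinate in $\cM_j$. The coordinates in $\cM_j\setminus\cT_j$ do not affect $h_j$, so they do not affect $\delta_j$. A coordinate $\tau_{jl}$ with $l\neq i$ does not affect $h_i$, so it does not affect $\delta_j$. The coordinate $\tau_{ji}$ does not affect $h_k$ for $k\notin\{i,j\}$, so it does not affect $\delta_j=-\sum_{k\notin\{i,j\}}\delta_k$.

Third, suppose that distinct $j,k\neq i$ are symmetric in $\nu$. Then they are also symmetric in $\nu'=\nu+\epsilon1_{\tau_{ij}}+\epsilon1_{\tau_{ik}}$. By Symmetry,
\[
\delta_j(\nu)=h_j(\nu)-h_j(\nu')=h_k(\nu)-h_k(\nu')=\delta_k(\nu).
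\]

Hence $\delta_j=0$ on $\cV_s$. Since $s$ and $\epsilon$ were arbitrary, $h_i$ is locally constant in each coordinate $\tau_{ij}$. Together with Step 2, this proves the claim.

\medskip\noindent\textbf{Step 4.} By Step 3, Efficiency, and Symmetry, Lemma~\ref{lem:impartial} applies to $(h_i)_{i\in I}$ on every $\cV_s$. Thus $R=\TW$ on $\cV^\circ$, and by Continuity on all of $\cV$.\qed

\end{document}
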